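# A Triply Exponential Lower Bound for Clausal Abstraction for DQBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependency quantified Boolean formulas (DQBF) can be decided in doubly exponential time by trying all Skolem functions. We show that the clausal abstraction algorithm of Tentrup and Rabe can be exponentially slower than that, even if its SAT calls are free and are answered as favorably as possible. We analyze the algorithm without preprocessing, with a fresh variable for every split of a clause, and with either rank-ordered quantifier levels or minimal unsat cores. There are formulas with $O(n)$ variables and clauses and no dependency cycles on which every refuting run makes more than $2^{2^{2^n}}$ SAT calls. The bound holds for a calculus that contains all runs, and for that calculus we prove a matching upper bound on all false formulas without dependency cycles. In the multi-linear fragment, doubly exponentially many calls are needed on formulas with linear-length Q-resolution refutations. With unfavorable SAT answers, the running time is not elementary.

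## 1 Introduction

Many synthesis problems ask for Boolean functions that meet a specification while seeing only part of the input. DQBF expresses such problems directly. A formula with $N$ variables has at most $2^{N2^N}$ candidate solutions, and a solver should improve on enumerating them.

Tentrup and Rabe [13] obtained the solver dCAQE by extending clausal abstraction from quantified Boolean formulas (QBF) to DQBF. Their algorithm keeps one SAT solver per dependency set and learns a clause whenever one of them fails. If the clause mixes incomparable dependency sets, it is split with the Fork Extension rule [9], which creates a new variable. For QBF no variable is ever created, so there are at most $3^N$ clauses to learn. For DQBF, the termination argument in [13] appeals to the finiteness of the set of conflict clauses and gives no bound. It is not clear what the bound should be, since the variables created by one split reappear in the clauses split later.

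In this paper, we determine the cost of this feedback, under the conventions of Section 3.1. In the multi-linear fragment, which [13] proposes as a normal form, it is doubly exponential even on formulas with short Q-resolution refutations (Theorem 1). Every fork can also be split in the larger class of formulas without dependency cycles. There, our main result gives formulas on which every refuting run is triply exponential (Theorem 2). Thus no heuristic for choosing assignments, cores, or the order of splits makes the algorithm as fast as enumeration in the worst case. Unfavorable choices cost much more: a true formula with 13 clauses has a run with more than $2^{65536}$ splits, although all its cores are minimal (Theorem 3).

One might expect the main construction to iterate to a fourth exponential. It cannot. Every false formula without dependency cycles has a triply exponential refutation that obeys the order in which the algorithm derives clauses (Theorem 4).

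## 2 Preliminaries

A DQBF has the form $\forall \mathcal X.\,\exists y_1(H_1)\dots\exists y_m(H_m).\,\varphi$, where $H_i\subseteq\mathcal X$ and the *matrix* $\varphi$ is a set of clauses. It is true if functions $y_i\colon\{0,1\}^{H_i}\to\{0,1\}$ satisfy $\varphi$ under all assignments of $\mathcal X$. We put $\mathit{dep}(l)=H_i$ for a literal of $y_i$ and $\mathit{dep}(l)=\{x\}$ for a literal of a universal $x$. To *reduce* a clause is to delete the universal literals on which none of its existential literals depends. Q-resolution consists of resolution on existential variables and reduction, applied to non-tautological clauses.

For a variable or tuple $v$, we write $[v\ne a]$ for the clause over $v$ that is false exactly when $v=a$. We let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The number of variables of the input is $N$.

**Nodes and forks.** The *nodes* are the dependency sets, together with $\emptyset$ and $\mathcal X$, closed under intersection. We call $\emptyset$ the *root*. The set $Y_H$ of variables *at* $H$ consists of the existentials with dependency set $H$, including those created during solving. The root has *rank* 0. The rank of any other node is one more than the largest rank of a node properly contained in it. The *height* is the number of ranks.

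The *peaks* of a clause are the maximal dependency sets of its existential literals. A clause with several peaks is a *fork*. If a clause has one peak $H$, we call $H$ its *home*. Its literals over $Y_H$ form its *inner part*, and the rest form its *outer part*. As in [13], input clauses are reduced and are not forks. We also take them to be nonempty and non-tautological.

**Splitting.** A peak $P$ of a reduced fork $E$ is an *ear* if its intersections with the other peaks have a greatest element $P^*$. To *split* $E$ at $P$, choose $C$ with
$$\{l\in E\mid \mathit{dep}(l)\subseteq P,\ \mathit{dep}(l)\not\subseteq P^*\}\ \subseteq\ C\ \subseteq\ \{l\in E\mid \mathit{dep}(l)\subseteq P\}$$
and replace $E$ by $C\lor z$ and $(E\setminus C)\lor\overline z$, where $z$ is a fresh variable at $P^*$. This is an application of Fork Extension. The first clause has home $P$, and the second has one peak fewer than $E$. Splitting until no fork remains produces one *piece* per peak.

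The *standard* split, used in [13, App. A.2], takes the smallest $C$. Our lower bounds allow any $C$. Each split removes a universal from the dependencies of the remaining clause, so there are at most $N$ pieces.

**Fragments.** A DQBF is *multi-linear* if any two dependency sets are comparable or disjoint. A *dependency cycle* is a cyclic sequence of $k\ge3$ dependency sets whose $k$ consecutive intersections are pairwise incomparable. Both notions are from [13]. We call a DQBF *cycle-free* if its prefix has no dependency cycle. The following form of a classical fact is proved in Appendix A.

**Lemma 1.** *A DQBF is cycle-free if and only if its universals can be numbered $x_0,x_1,\dots$ so that, for every $i$, any two nodes containing $x_i$ have comparable restrictions to $\{x_j\mid j>i\}$.*

In a cycle-free formula every fork has an ear (Lemma 3(a) in Appendix B).

## 3 Bounding Clausal Abstraction

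We first extract a calculus from the algorithm. We then prove two lower bounds for the calculus, exhibit a very long run, and show that the three constructions are essentially optimal.

### 3.1 Runs and Ordered Refutations

The algorithm arranges the nodes in levels of pairwise incomparable nodes, with subsets on earlier levels. It visits the levels in order and asks a SAT solver for an assignment of each $Y_H$. If a call fails, there is an *unsat conflict*, and a conflict clause is built from the unsat core. A fork is split, its pieces join the matrix, and the search restarts. Any other nonempty conflict clause is recorded at its home, and the search resumes on that level. The algorithm reports *unsat* when the conflict clause is empty.

A *run* is an execution with arbitrary correct SAT answers, under the following conventions.

1. There is no preprocessing, and forks are split as in Section 2.
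2. The existential levels are the ranks, or all cores are inclusion-minimal. Either condition suffices.
3. No unsat conflict rests on a stored consistency requirement, that is, on a tentative value of a Skolem function.

The third convention is asserted in [13, Sect. 3.5], and we treat it as part of the specification. A call that fails because of such a requirement must be repeated without it, since its conflict clause need not follow from the formula.

**Definition 1.** An *ordered derivation* maintains a database of clauses, initially the matrix. A *step at node $H$* does the following.

1. Choose a set $\mathcal D$ of database clauses with home $H$. Their inner parts must be jointly unsatisfiable, and the union $O$ of their outer parts must not be a tautology.
2. Add to $O$ any universal literals and any literals of existentials at nodes of smaller rank than $H$. Reduce the result to a clause $E$.
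3. Put $E$ into the database, or its pieces if $E$ is a fork.

The step is *tight* if $\mathcal D$ is minimal and no literal is added. An *ordered refutation* derives the empty clause. Its *length* is its number of steps.

The added literals account for non-minimal cores. The database of a run consists of its current matrix and its recorded conflict clauses.

**Lemma 2.**

1. *When a run visits $H$, its assignment satisfies all database clauses whose home is on an earlier level. If no consistency requirement applies, the SAT call can return exactly those assignments of $Y_H$ that satisfy the clauses with home $H$.*
2. *Each unsat conflict is a step whose clause $O$ is false under the current assignment. If all cores are minimal, the steps are tight and no set $\mathcal D$ is used twice.*

The proof is in Appendix A. Consequently, a run that reports *unsat* makes at least as many SAT calls as a shortest ordered refutation has steps.

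### 3.2 Multi-linear Formulas

Both lower bounds use the same observation. A random assignment falsifies a clause on $W$ distinct variables with probability at most $2^{-W}$. If all clauses that reach the root are this wide, the root needs $2^W$ of them before it fails.

The formula $\Psi_n$ has universals $u,v$. Its existentials are $y_i,p_i$ at $\{u\}$ and $y'_i,p'_i$ at $\{v\}$ for $1\le i\le n$, and $t_0,\dots,t_n$ at $\{u,v\}$. Writing $p_0$ for $u$ and $p_0'$ for $v$, the matrix states
$$p_i=p_{i-1}\oplus y_i,\qquad p'_i=p'_{i-1}\oplus y'_i,\qquad t_i=t_{i-1}\oplus y_i\oplus y_i'\qquad(1\le i\le n),$$
$$t_0=u\oplus v,\qquad p_n=0,\qquad p'_n=0,\qquad t_n=1 .$$
Each equation is encoded with one clause per falsifying assignment of its variables.

**Theorem 1.** *The multi-linear formula $\Psi_n$ has $O(n)$ variables and clauses and a Q-resolution refutation of length $O(n)$. Every ordered refutation of $\Psi_n$ has length greater than $\exp_2(n-1)$.*

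*Proof.* Under $u=v=0$, resolution derives the clauses for $t_i=p_i\oplus p_i'$ from those for $i-1$ in a constant number of steps. The case $i=n$ contradicts the three unit clauses. Without the restriction, the same steps derive a subclause of $u\lor v$, which reduces to the empty clause.

Consider a step at $\{u,v\}$. Only input clauses have this home. The set $\mathcal D$ contains a clause from each of the $n+1$ equations defining $t_0,\dots,t_n$. Otherwise we could falsify $O$ and solve the remaining equations, forwards from $t_0$ and backwards from $t_n=1$. This would satisfy all inner parts.

Hence $O$ contains $[y\ne a]\lor[y'\ne a']$ for some $a,a'\in\{0,1\}^n$. The derived clause is a fork, and we label its new root variable with $(a,a')$. The piece with home $\{u\}$ contains $[y\ne a]$ and a literal of this variable.

Steps at $\{u\}$ or $\{v\}$ produce clauses over root variables only. Thus the clauses with home $\{u\}$ are input clauses and the pieces just described. Given a step at $\{u\}$, fix the value of $u$ from an assignment that falsifies $O$. Let $a$ be one of the $2^{n-1}$ vectors of parity $u$. Set $y=a$ and set the $p_i$ according to their equations. This satisfies the inner part of every input clause in $\mathcal D$, and of every piece whose first label differs from $a$. So $\mathcal D$ contains a piece with first label $a$.

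The derived clause therefore contains at least $2^{n-1}$ distinct root variables, and the same holds at $\{v\}$. Only a step at the root can derive the empty clause. It needs at least $2^{2^{n-1}}$ root clauses, each of which took a step of its own. ∎

### 3.3 Cycle-free Formulas

In Theorem 1, a node with $O(n)$ variables sends exponentially wide clauses to the root. To gain another exponential, we force the algorithm to first supply such nodes with $2^n$ independent pairs of variables.

The formula $\Phi_n$ has universals $u_b$ and $x^b=(x^b_1,\dots,x^b_n)$ for $b\in\{0,1\}$. Let
$$K=\{u_0,u_1\},\qquad L_b=\{u_b,x^b_1,\dots,x^b_n\},\qquad A_b=K\cap L_b=\{u_b\}.$$
The existentials are $k=(k_0,\dots,k_n)$ at $K$, $y_b$ at $L_b$, and $t^b_0,\dots,t^b_n$ at $\mathcal X$. For $b,\sigma\in\{0,1\}$ and $1\le i\le n$, the matrix has the clauses
$$[k_i\ne\sigma]\lor[x^b_i\ne\sigma]\lor\overline{t^b_i},\qquad [k_0\ne b]\lor[y_b\ne\sigma]\lor\overline{t^b_0},\qquad t^b_0\lor\dots\lor t^b_n .$$
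The nodes $A_0,A_1$ have rank 1, the nodes $L_0,K,L_1$ have rank 2, and $\mathcal X$ has rank 3.

**Theorem 2.** *The formula $\Phi_n$ is cycle-free, has $O(n)$ variables and clauses, and has a Q-resolution refutation of length $O(n2^n)$. Every ordered refutation of $\Phi_n$ has length greater than $\exp_3(n)$. In particular, every run that reports* unsat *makes more than $\exp_3(n)$ SAT calls.*

*Proof.* Listing $x^0$, then $x^1$, then $u_0,u_1$ gives a numbering as in Lemma 1. For each $b$ and each $a\in\{0,1\}^n$, resolving on $y_b$ and the $t^b_i$ yields $[k\ne(b,a)]\lor[x^b\ne a]$, which reduces to $[k\ne(b,a)]$. These $2^{n+1}$ clauses resolve to the empty clause.

Now fix an ordered derivation. A *pattern* is a function $p\colon\{0,1\}^n\to\{0,1\}$, so there are $W=\exp_2(n)$ patterns. New variables arise only at $A_0$, $A_1$, and the root. We treat each one, on its creation, in one of two ways.

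- We *label* it. For a variable at $A_b$, we label one of its two literals with a triple $(b,a,\sigma)$. We label a root variable with a pair of patterns $(p_0,p_1)$.
- We give it a permanent value in a partial assignment $\rho$. This will dispose of the splits caused by added literals.

We maintain the following invariant. Every derived database clause is satisfied by $\rho$, or it contains a subclause, its *kernel*, of a type listed for its home.

| Type | Home | Kernel | Labels |
|---|---|---|---|
| 1 | $L_b$ | $[x^b\ne a]\lor[y_b\ne\sigma]\lor\ell$ | $\ell$ has label $(b,a,\sigma)$ |
| 2 | $K$ | $[k\ne(b,a)]\lor\overline\ell$ | $\ell$ has label $(b,a,\sigma)$ |
| 3 | $A_b$ | $\ell_0\lor\ell_1$ | $\ell_\sigma$ has label $(b,a,\sigma)$, with the same $a$ |
| 4 | $A_b$ | $\bigvee_{a\in\{0,1\}^n}\overline{\ell_a}$ and a literal of $w$ | $w$ has label $(p_0,p_1)$, and $\ell_a$ has label $(b,a,p_b(a))$ |
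| 5 | root | literals of $W$ distinct variables | all are labeled |

*Steps at $\mathcal X$.* The clauses with this home are exactly the input clauses. For some $b$, the set $\mathcal D$ contains $t^b_0\lor\dots\lor t^b_n$ and a clause with $\overline{t^b_i}$ for every $i$, since otherwise its inner parts are satisfiable. Thus, for some $a$ and $\sigma$,
$$E\supseteq[k\ne(b,a)]\lor[x^b\ne a]\lor[y_b\ne\sigma].$$
Here $y_b$ prevents the reduction of $x^b$.

The peaks of $E$ are $L_b$, $K$, and possibly $L_{1-b}$. If there are three, $K$ is not an ear, so some $L_c$ is split off first. Its new variable is at $A_c\not\subseteq L_{1-c}$ and stays with $K$ in the second split. In every case, a new variable at $A_b$ joins the pieces of $L_b$ and $K$. We give its literal in the former piece the label $(b,a,\sigma)$, which produces kernels of types 1 and 2. If there is a piece for $L_{1-b}$, we let $\rho$ satisfy it through its new variable.

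In a step of rank 1 or 2, the clause $E$ can be a fork only with the two peaks $A_0,A_1$. Suppose that $\rho$ satisfies a literal of $O$. Then it satisfies $E$. If $E$ is split, we set the new variable so as to satisfy the piece that does not receive this literal. In the next three cases we may therefore assume that $\rho$ satisfies no outer part in $\mathcal D$. Since $\rho$ assigns no variable at a node of rank 2, all clauses of $\mathcal D$ then have kernels in the first two cases.

*Steps at $L_b$.* The only variable at this node is $y_b$. So $\mathcal D$ contains a clause with inner part $[y_b\ne0]$ and one with inner part $[y_b\ne1]$. Their kernels have labels $(b,a,0)$ and $(b,a',1)$. As $O$ is not a tautology, $a=a'$. Hence $E$ has a kernel of type 3. If $E$ is split, this kernel stays in the piece of $A_b$, and we let $\rho$ satisfy the other piece.

*Steps at $K$.* Every assignment $k=(b,a)$ falsifies an inner part in $\mathcal D$. Choose one such clause. Its kernel has a label $(b,a,\sigma)$, and we define $p_b(a)=\sigma$. The clause $E$ contains the negated labeled literals of all chosen kernels, so it is a fork. We label its new root variable $(p_0,p_1)$. Both pieces have kernels of type 4.

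*Steps at $A_b$.* Fix a pattern $p$. Assign the unlabeled variables at $A_b$ by $\rho$, and make a literal with label $(b,a,\sigma)$ true exactly if $\sigma=p(a)$. This falsifies the inner part of some $D\in\mathcal D$. Then $\rho$ satisfies neither part of $D$, so $D$ has a kernel. All kernels of type 3 are true under our assignment. The kernel is thus of type 4, and its root variable has $p_b=p$. Different patterns give different root variables, so $E$ has a kernel of type 5.

This proves the invariant. In particular, only a step at the root can derive the empty clause. Extend $\rho$ by independent uniform values for the labeled root variables. Each root clause is false with probability at most $2^{-W}$. A step at the root therefore needs at least $2^W=\exp_3(n)$ root clauses. No piece of a fork has the root as its home, so each of these clauses took a step of its own. ∎

### 3.4 Example of a Non-elementary Run

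The preceding bounds hold for the best SAT answers. We now choose bad assignments, while keeping all cores minimal.

The formula $\Theta_d$ has universals $x_0,\dots,x_d$. Let $K_j=\{x_j,\dots,x_d\}$ for $0\le j\le d+1$, and let $T_j=\{x_{j-1}\}\cup K_{j+1}$ for $1\le j\le d$. The existentials are $g_j$ at $K_j$ for $0\le j\le d$ and $t_j$ at $T_j$ for $1\le j\le d$. The matrix is
$$g_0\ \land\ \bigwedge_{j=1}^d(\overline{g_{j-1}}\lor g_j\lor t_j)\land(\overline{g_{j-1}}\lor g_j\lor\overline{t_j}).$$
Setting all $g_j$ to 1 satisfies it. The nodes are the sets $K_j$ and $T_j$, their ranks are their cardinalities, and $K_j\cap T_j=K_{j+1}$. The given numbering satisfies Lemma 1.

**Theorem 3.** *The formula $\Theta_d$ is true and cycle-free, and it has $2d+1$ clauses and height $d+2$. Some run with minimal cores and standard splits applies Fork Extension at least $2\exp_{d-1}(1)$ times.*

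*Proof.* We take the ranks as levels and visit $K_j$ before $T_j$. Let $\Lambda_0=\emptyset$ and $\Lambda_j=\{0,1\}^{\Lambda_{j-1}}$, so $|\Lambda_j|=\exp_{j-1}(1)$ for $j\ge1$. The run has phases $j=1,\dots,d$. For all $c\in\Lambda_j$ and $\sigma\in\{0,1\}$, phase $j$ creates a variable $w^j_{c,\sigma}$ at $K_{j+1}$ and the clauses
$$G^j_{c,\sigma}=g_j\lor\bigvee_{a\in\Lambda_{j-1}}w^{j-1}_{a,c(a)}\lor w^j_{c,\sigma},\qquad S^j_{c,\sigma}=[t_j\ne\sigma]\lor\overline{w^j_{c,\sigma}},\qquad M^j_c=\overline{w^j_{c,0}}\lor\overline{w^j_{c,1}} .$$
Their homes are $K_j$, $T_j$, and $K_{j+1}$, respectively.

No visit of $K_0$ succeeds during these phases, so no consistency requirement is stored and no universal node is refined. By Lemma 2 we may choose any assignments that satisfy the database clauses of the visited nodes. Throughout phase $j$ we set $g_i=1$ for $i>j$. This satisfies the input clauses with home $K_i$ for $i\ge j$.

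First we treat the pairs $(c,\sigma)$ one after another. Set each existing $w^j_{c',\sigma'}$ to 1 exactly if $c'=c$. Set $g_j=0$ and $t_j=\sigma$, and set $w^{j-1}_{a,\tau}$ to 1 exactly if $\tau\ne c(a)$. This satisfies all existing clauses $M^{j-1}$, $G^j$, and $S^j$, so the run reaches $K_{j-1}$. The clauses with this home whose outer parts are false are:

- the input clause $\overline{g_{j-1}}\lor g_j\lor[t_j\ne\sigma]$;
- the unit clause $g_0$, if $j=1$;
- the clauses $G^{j-1}_{a,c(a)}$ for $a\in\Lambda_{j-1}$ and $M^{j-2}_b$ for $b\in\Lambda_{j-2}$, if $j>1$.

Their inner parts are unsatisfiable. This is clear for $j=1$. For $j>1$, the input clause forces $g_{j-1}=0$. Each $M^{j-2}_b$ forces some $w^{j-2}_{b,a(b)}$ to be false, and the resulting function $a$ indexes a clause $G^{j-1}_{a,c(a)}$ with false inner part.

The input clause is needed for this contradiction. So is each $G^{j-1}_{a,c(a)}$, as one sees by making exactly the variables $w^{j-2}_{b,a(b)}$ and $g_{j-1}$ false. A minimal core therefore gives the conflict clause
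$$g_j\lor\bigvee_{a\in\Lambda_{j-1}}w^{j-1}_{a,c(a)}\lor[t_j\ne\sigma].$$
Splitting it at $K_j$ produces $G^j_{c,\sigma}$ and $S^j_{c,\sigma}$, and the search restarts.

Next we treat each $c\in\Lambda_j$. Set $w^j_{c,0}$ and $w^j_{c,1}$ to 1 and all other $w^j$ to 0, which satisfies the existing clauses $M^j$. The node $K_j$ succeeds with $g_j=1$ and all $w^{j-1}$ false. The node $T_j$ fails and yields $M^j_c$. The search resumes on the level of $K_{j+1}$. This is early enough to choose the assignment for the next $c$, or the first assignment of phase $j+1$.

Phase $d$ alone performs $2|\Lambda_d|$ splits. ∎

For $d=6$, the formula has 13 clauses and $|\Lambda_6|=2^{65536}$.

### 3.5 Optimality

Theorem 2 cannot be improved by a further exponential, however many levels are available.

**Theorem 4.** *Every false cycle-free DQBF has an ordered refutation of length $\exp_3(O(N))$ that uses only tight steps and standard splits.*

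Deriving all available clauses may cost one exponential per level, so the proof has to select. It ensures that the parts split off from the selected clauses are falsified by a doubly exponential family of partial Skolem functions. Each node then raises the bound on the number of clauses only to a doubly exponential power.

For runs with minimal cores, Theorem 1 is optimal up to the constant in the exponent, and the tower in Theorem 3 has asymptotically optimal height.

**Proposition 1.** *A run with minimal cores has at most $\exp_2(O(N))$ unsat conflicts on a multi-linear DQBF, and at most $\exp_{h+1}(O(N))$ on a cycle-free DQBF of height $h$.*

Both statements are proved in Appendix B.

## 4 Related Work

Rabe [9] introduced Fork Resolution. Its incompleteness in general was observed in [13] and by Scholl et al. [11], and both papers identify fragments on which it is complete. Chew and Peitl [6] p-simulate it in a system with stronger extension variables. Our lower bounds are not inherited from Fork Resolution, since the hard formulas have far shorter refutations already in Q-resolution.

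The closest lower bounds concern QBF and are singly exponential. Janota and Marques-Silva [7] gave formulas that are hard for level-ordered Q-resolution. They rest on the fact that a Boolean matrix cannot have both a row of ones and a column of zeros. The root variables in Theorems 1 and 2 form such a matrix, and we owe this idea to them. The difference is that the matrix is absent from our input: the algorithm is forced to build it, in Theorem 2 with doubly exponentially many rows. The comparison of $k$ with $x^b$ in $\Phi_n$ is taken from the equality formulas of Beyersdorff, Blinkhorn, and Hinde [1].

Tentrup [12] described clausal abstraction for QBF by a level-ordered calculus, of which Definition 1 is an analogue with splitting. Böhm and Beyersdorff [3] analyze the QBF algorithm without unsat cores through a width measure and obtain exponential lower bounds. Like them, we count a SAT call as one step. We know of no earlier lower bound for the DQBF algorithm beyond those inherited from QBF.

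Among other DQBF procedures, Blinkhorn, Peitl, and Slivovsky [2] lift Davis–Putnam resolution. The solver Pedant [10] also creates variables, but at most one arbiter variable per entry of a Skolem function.

Lemma 1 rests on a theorem of Brouwer and Kolen [4]. The ordering of nodes in Appendix B is familiar from totally balanced matrices [8] and from β-acyclic model counting [5].

## 5 Conclusions

Under the conventions of Section 3.1, clausal abstraction needs triply exponentially many SAT calls on some cycle-free formulas, whichever assignments and cores it receives. Matching enumeration in the worst case therefore requires a change to the algorithm. The proofs suggest where to look, as they depend on each split receiving a variable of its own and on the fixed order of elimination.

The results do not cover variants that share split variables, use Strong Fork Extension, or preprocess the input. A preprocessor would, for instance, remove the universals of $\Phi_n$ and $\Theta_d$ that occur only in the prefix. Theorem 4 concerns refutations, and we leave open whether some run of the algorithm always attains its bound.

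## A Dependency Cycles and Abstractions

*Proof of Lemma 1.* A β-cycle is a cyclic sequence of sets $H_1,\dots,H_k$, with $k\ge3$, such that each $H_i\cap H_{i+1}$ has an element lying in no other $H_j$. A finite hypergraph with at least one vertex and no β-cycle has a vertex whose incident edges form a chain [4].

Every β-cycle is a dependency cycle, and deleting a vertex creates no β-cycle. For a cycle-free prefix, repeatedly deleting such a vertex thus gives a numbering that works for the dependency sets. Adding intersections, $\emptyset$, and $\mathcal X$ preserves the required property.

Conversely, suppose we have such a numbering and a dependency cycle with intersections $I_j=H_j\cap H_{j+1}$. Let $x_i$ be the first universal that lies in some intersection, say in $I_j$. All the intersections are contained in $\{x_i,x_{i+1},\dots\}$, and on this set $H_j$ and $H_{j+1}$ are comparable. Hence $I_{j-1}\subseteq I_j$ or $I_{j+1}\subseteq I_j$, a contradiction. ∎

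*Proof of Lemma 2.* We recall the abstraction of a node $H$ from [13]. Each matrix clause $C_i$ is divided into its literals $C_i^=$ over $Y_H$, its other literals $C_i^<$ with dependencies inside $H$, and the rest $C_i^>$. The abstraction contains $a_i\lor s_i\lor C_i^=$, where $a_i$ is omitted if $C_i^>$ is empty and $s_i$ is omitted if $C_i^<$ is empty. The SAT call assumes for $s_i$ the current value of $C_i^<$.

If a core sets $s_i$ to false for $i\in J$, the conflict clause consists of those literals of the $C_i$, $i\in J$, that are bound on earlier levels. It is then reduced. If it is nonempty and not a fork, the abstraction of its home receives $\bigvee_{i\in J}\overline{a_i}$.

At that home, the conflict clause equals $\bigcup_{i\in J}(C_i^<\cup C_i^=)$. Eliminating the variables $a_i$ from an abstraction therefore leaves two kinds of constraints:

- $s_i\lor C_i^=$, for each matrix clause whose home is contained in $H$;
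- $\bigvee_{i\in J}(s_i\lor C_i^=)$, for each conflict clause recorded at $H$.

Under the assumptions, each constraint says that its database clause is satisfied. After any addition to the database, the search returns at least to the level of the new clause's home. Part 1 follows by induction on the run.

For part 2, let $J$ come from a core at $H$. Let $\mathcal D$ consist of the database clauses with home $H$ whose constraints mention only variables $s_i$ with $i\in J$. The $s_i$ occur only positively, and the clauses with smaller homes are already satisfied. So the inner parts of $\mathcal D$ are unsatisfiable. The outer parts are false under the current assignment and are contained in the unreduced conflict clause. If the levels are the ranks, all other literals of that clause may be added under Definition 1.

If the core is minimal, replace $\mathcal D$ by a minimal subset with unsatisfiable inner parts. The variables $s_i$ mentioned by this subset still form a core, so their indices make up all of $J$. The unreduced conflict clause then consists of $O$ and possibly some universal literals outside $H$, which reduction removes. Thus the step is tight.

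Afterwards, the database contains clauses that imply $O$ and whose homes are properly contained in $H$. By part 1, $O$ is true at every later visit of $H$, so $\mathcal D$ is not used again. ∎

## B Upper Bounds

### B.1 Runs with Minimal Cores

*Proof of Proposition 1.* By Lemma 2, different conflicts use different minimal sets $\mathcal D$. A tight step at $H$ adds at most $N$ clauses, all with homes properly contained in $H$. The input has at most $c_0=3^N$ clauses.

Suppose that $c\ge c_0$ bounds the number of input clauses plus the clauses ever added by steps above some rank. Then there are at most $2^c$ steps of that rank, and the bound for the next rank is $c+N2^c\le4^c$. Iterating $h$ times gives $\exp_{h+1}(O(N))$.

In a multi-linear formula, all new variables are at the root. List the at most $N+1$ other nodes with supersets first, and let the $j$th have $n_j$ variables. A minimal set $\mathcal D$ at this node has at most $2^{n_j}$ clauses. The bound on the number of clauses therefore grows from $c$ to at most $c+Nc^{2^{n_j}}\le c^{2^{n_j+1}}$. The final bound is $c_0^{2^{2N+1}}=\exp_2(O(N))$, and a step at the root ends the run. ∎

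### B.2 Ordering the Nodes

Number the universals as in Lemma 1. For a set $Z$ of universals, let $\nu(Z)=\sum_{x_i\in Z}2^i$, and let $\min Z$ be its least index. Put
$$e(Z)=\nu(Z)+2^{\min Z},\qquad e(\emptyset)=\infty .$$
A *suffix* of $H$ is a set of the form $H\cap\{x_i,x_{i+1},\dots\}$, possibly empty.

**Lemma 3.** *The following hold for all nodes.*

- **(a)** *If $\nu(P)<\nu(P')$, then $P\cap P'$ is a suffix of $P$. Hence the peak $P$ of a fork with least $\nu(P)$ is an ear, and $P^*$ is a suffix of $P$.*
- **(b)** *If $Z\subseteq H$ is not a suffix of $H$, then $e(Z)<\nu(H)$.*
- **(c)** *If $Z$ is a suffix of $P$, $Z'\subseteq P$, and $Z'\not\subseteq Z$, then $e(Z')\le e(Z)$.*
- **(d)** *If $P,P'\subseteq H$ and $\nu(P)<\nu(P')$, then every suffix $S$ of $H$ contained in $P$ is contained in $P'$.*

*Proof.* (a) If the intersection is nonempty, let $x_i$ be its first element. The parts of $P$ and $P'$ above $x_i$ are comparable. Since $\nu(P)<\nu(P')$, the former is contained in the latter. For the second claim, note that the suffixes of $P$ form a chain.

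(b) Some $x_j\in H\setminus Z$ has $j>\min Z$, and $\nu(H)\ge\nu(Z)+2^j$.

(c) For nonempty $Z$ we have $\min Z'<\min Z$ and $\nu(Z')\le\nu(Z)+2^{\min Z}-2^{\min Z'}$.

(d) Otherwise $\nu(P')\le\nu(S)-2^{\min S}+\nu(H\setminus S)<\nu(S)\le\nu(P)$. ∎

### B.3 Short Ordered Refutations

*Proof of Theorem 4.* We remove the nodes one at a time, always taking a maximal one, and stop when the empty clause appears. The nodes not yet removed are *live*.

An *entry* is a pair $(y,\beta)$, where $y$ is a variable at a live node $Z$ and $\beta\in\{0,1\}^Z$. The entries with the same $Z$ and $\beta$ form the *cell* $(Z,\beta)$. There are at most $3^N$ cells. A *table* $\lambda$ gives each entry a truth value, so it is a choice of Skolem functions for the live nodes.

Under an assignment $\alpha$ of the universals, a partial table *falsifies* an existential literal if it gives the corresponding entry the falsifying value. It falsifies a universal literal if $\alpha$ does.

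**The invariant.** We maintain two ways of extracting a partial table from a table.

- A map $\kappa$ on whole tables, with at most $B$ different values.
- For each cell, a map from its assignments to its partial assignments, with at most $R$ different values. Applying these maps to all cells of $\lambda$ gives $\pi(\lambda)$.

We say that $\lambda$ *$H$-violates* a clause under $\alpha$ if $\pi(\lambda)$ falsifies its existential literals at suffixes of $H$, and $\kappa(\lambda)$ falsifies all its other literals. The invariant has three parts.

- **(I1)** $\kappa(\lambda)\subseteq\pi(\lambda)\subseteq\lambda$.
- **(I2)** The restriction of $\kappa(\lambda)$ to a node $Z$ depends only on the values of $\lambda$ at nodes $Z'$ with $\nu(Z')<e(Z)$.
- **(I3)** For every table $\lambda$ there are a live node $H$, a database clause with home $H$, and an assignment $\alpha$ under which $\lambda$ $H$-violates this clause.

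Initially $\kappa$ and $\pi$ are the identity and $B=R=2^{N2^N}$. Then (I3) holds because the formula is false. It cannot hold once no node is live. So it suffices to preserve the invariant until the empty clause appears, and to count the steps.

**Removing a node.** Let $H$ be a maximal live node. Write a table as $\lambda\cup\mu$, where $\mu$ is its part at $H$. For $\beta\in\{0,1\}^H$, let $\mathcal D(\lambda,\beta)$ be the set of clauses with home $H$ whose outer part is $H$-violated by $\lambda\cup\mu$ under $\beta$.

This set is determined by $\beta$, by $\pi$ on at most $N$ cells at proper suffixes of $H$, and by $\kappa$ at the subsets of $H$ that are not suffixes. By (I2) and Lemma 3(b), it depends only on the table's values at nodes $Z$ with $\nu(Z)<\nu(H)$. In particular it does not depend on $\mu$. There are at most
$$c=2^NBR^N$$
such sets.

For each of these sets whose inner parts are unsatisfiable, we perform a tight step with a minimal unsatisfiable subset. The step is allowed because the outer parts are falsified together. We call the resulting reduced clauses *pending*. Their splits do not affect one another or the clauses with home $H$, so we may describe them afterwards.

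Define $\mu(\lambda)$ on the cell $(H,\beta)$ as the lexicographically first assignment satisfying the inner parts of $\mathcal D(\lambda,\beta)$, or as all zeros if there is none. Remove $H$. The new $\kappa(\lambda)$ is the old $\kappa(\lambda\cup\mu(\lambda))$ restricted to the live nodes, and $\pi$ is unchanged on the remaining cells. This preserves $B$, $R$, and (I1). It preserves (I2) because $\mu(\lambda)$ depends only on nodes $Z$ with $\nu(Z)<\nu(H)$.

In place of (I3) we obtain:

- **(I3′)** Every table either has a clause as in (I3) or $H$-violates a pending clause under some $\alpha$.

Indeed, if some $\mathcal D(\lambda,\beta)$ has unsatisfiable inner parts, then $\lambda$ $H$-violates the clause derived from it. Otherwise, take the clause and the assignment $\alpha$ that the old (I3) gives for $\lambda\cup\mu(\lambda)$. If its home were $H$, the clause would belong to $\mathcal D(\lambda,\alpha|_H)$ and have a false inner part, contrary to the choice of $\mu(\lambda)$. So its home is another live node. As $H$ was maximal, the clause has no variable at $H$ and remains violated.

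**Splitting the pending clauses.** We proceed in rounds and preserve (I1), (I2), and (I3′). Whenever a pending clause has a single peak $P$, we move it to the database. If it was $H$-violated, it is $P$-violated. This follows from (I1), because a suffix of $H$ contained in $P$ is a suffix of $P$.

In one round, we apply the standard split to every pending fork $E$ at its peak $P$ with least $\nu(P)$. Let $z$ be the new variable and $C_z$ the part split off. The piece $C_z\lor z$ enters the database, and $(E\setminus C_z)\lor\overline z$ replaces $E$ as a pending clause. By Lemma 3(d), every suffix of $H$ contained in $P$ is contained in $P^*$. Thus $C_z$ has no existential literal at a suffix of $H$. Consequently,

$$\text{if }\lambda\text{ $H$-violates }E\text{ under }\alpha,\text{ then }\kappa(\lambda)\text{ falsifies }C_z\text{ under }\alpha.\tag{$*$}$$

For a value $\gamma$ of $\kappa$ and a cell $(Z,\beta)$, let $F(\gamma,Z,\beta)$ be the set of entries $(z,\beta)$ such that $z$ is a variable at $Z$ created in this round and $\gamma$ falsifies $C_z$ under some extension of $\beta$. Tables now include the new entries, and $\lambda^-$ denotes the old part of $\lambda$. We extend the two maps as follows.

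- The new $\kappa(\lambda)$ starts from $\gamma=\kappa(\lambda^-)$. For each cell $(Z,\beta)$ such that $\lambda$ makes all of $F(\gamma,Z,\beta)$ true, it also includes these entries.
- The new $\pi$ on a cell $(Z,\beta)$ starts from the old one and considers every value $\gamma$ of the old $\kappa$. If all of $F(\gamma,Z,\beta)$ is true, it includes these entries. Otherwise it includes the first false one, in a fixed order.

There is one binary outcome per cell for $\kappa$, and there are at most $c+1$ outcomes per $\gamma$ for $\pi$. The new bounds are therefore
$$B'=B\cdot2^{3^N},\qquad R'=R\,(c+1)^B .$$

Condition (I1) holds by construction. For (I2), let $z$ be a new variable at $Z$, split off at the peak $P$. Then $Z$ is a suffix of $P$, and every existential literal of $C_z$ is at a node $Z'\subseteq P$ with $Z'\not\subseteq Z$. Lemma 3(c) gives $e(Z')\le e(Z)$. So $F(\kappa(\lambda^-),Z,\beta)$ depends only on the nodes allowed by (I2). Testing whether its entries are true reads only the node $Z$, and $\nu(Z)<e(Z)$.

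For (I3′), a clause that is not split remains violated, since both partial tables only grow. Suppose that $\lambda^-$ $H$-violates a pending fork $E$ under $\alpha$. Let its new variable $z$ be at $Z$, and put $\beta=\alpha|_Z$ and $F=F(\kappa(\lambda^-),Z,\beta)$. By $(*)$, we have $(z,\beta)\in F$.

- If all of $F$ is true, the new $\kappa(\lambda)$ and $\pi(\lambda)$ falsify $\overline z$. Then $\lambda$ $H$-violates the pending clause that replaces $E$.
- Otherwise, $\pi(\lambda)$ contains a false entry $(z',\beta)\in F$. By the definition of $F$, the partial table $\kappa(\lambda)$ falsifies $C_{z'}$ under some $\alpha'$ extending $\beta$. The node $Z$ is a suffix of the home $P'$ of $C_{z'}\lor z'$. Hence, using (I1), $\lambda$ $P'$-violates this database clause under $\alpha'$.

After at most $N$ rounds nothing is pending, and (I3) is restored.

**Counting.** There are at most $2^N$ nodes and thus at most $N2^N$ rounds. The growth of $B$ does not involve $c$ or $R$, so throughout the construction
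$$B\le B_*=2^{N2^N(1+3^N)}=\exp_2(O(N)).$$
We may start with $R=B_*$. Then $c+1\le R^{N+3}$ at the beginning of each removal, and the removal replaces $R$ by at most $R^{1+N(N+3)B_*}$. At the end,
$$\log_2R\ \le\ \bigl(1+N(N+3)B_*\bigr)^{2^N}\log_2B_*\ =\ \exp_2(O(N)).$$
The total number of steps is at most $2^NR^{N+3}=\exp_3(O(N))$. ∎
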